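# A Short Convergence Proof for a Homotopy Method for Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Billups' theorem that, for a $C^2$ mixed complementarity problem on a bounded box, almost every homotopy zero curve leads to a zero of the smoothed equations. We assume that the smoothing error is uniformly bounded, and that the MCP function has the sign of the median and is comparable with it from above and below. The reformulation is then a diagonal scaling of a projection residual, and the required boundary condition follows from one inequality. The lower comparison is used in Billups' 1998 proof but omitted from the hypotheses, and we show that the theorem is false without it. With neither comparison, the conclusions about the zero curve still hold on any bounded open box containing the feasible one, provided the smoothing parameter is small enough.

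**Keywords:** Complementarity problems, probability one homotopies, smoothing, natural residual.

## 1 Introduction

This paper concerns the convergence theory of the algorithm of Billups [2] for mixed complementarity problems. That algorithm rewrites the problem as a nonsmooth system $H(x)=0$ and applies a damped Newton method. Whenever Newton's method stalls, it follows a homotopy zero curve for a smooth approximation $H_\mu$. The main theorem [2, Theorem 3.3] asserts that, if the feasible box is bounded, then $x^\top H_\mu(x)\ge 0$ on some sphere about the origin, and hence that almost every zero curve starting inside the sphere reaches a zero of $H_\mu$.

The proof in [2] bounds the products $x_iH_i(x)$ by cases on their signs, singles out a large coordinate, passes to a limit, and then perturbs from $H$ to $H_\mu$. It ends by invoking a theorem of Watson [14], which rests on the parametrized Sard theorem [5]. We replace everything before the last step by the formula

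$$H_\mu(x)=W(x-p)+e,$$

where $p$ lies in the box, $W$ is diagonal with entries between two positive constants, and $e$ is bounded. Multiplying by $x^\top$ gives the boundary condition, with an explicit radius. We also prove the last step, from the ordinary Sard theorem, so that neither Watson's theorem nor any lemma of [2] is assumed.

One hypothesis must be corrected. Definition 2.4 of [2] bounds the MCP function only from above by a multiple of the median. However, the estimate of $x_jH_j(x)$ in the proof of [2, Lemma 3.2] uses a bound from below. We assume both bounds. No proof can work from the printed hypothesis alone, because Example 4.2 below is a counterexample to that version.

The ingredients have earlier sources. The map $x\mapsto x-p$ is the classical natural residual [6, 7]. Two-sided comparisons with the minimum function appear in Tseng [13] and Qi [11], and Andreani and Martínez [1] proved boundedness of level sets for a Fischer–Burmeister reformulation on a box. Our curve argument is the standard one of Chow, Mallet-Paret and Yorke [5] and Watson [14], and we claim no novelty for it. The closest later works are the journal version [3] of [2] and the paper of Billups and Watson [4], which gives conditions that keep the zero curve feasible. A variant with a different homotopy is studied in [9]. As we recall them, [3, 4] adopt the two-sided bound, and [4] confines the curve by a componentwise sign argument akin to that of Theorem 4.3. We have not checked these two points against the full texts, and our detailed comparisons are with [2].

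Section 2 contains the definitions and the curve argument. Section 3 describes the algorithm and proves the main theorem. Section 4 verifies the two-sided bound for the function used in [2] and examines what happens without it. Section 5 concludes.

## 2 Background

Let $\mathbb B=\prod_{i=1}^n[l_i,u_i]$, where $-\infty\le l_i<u_i\le\infty$. **Throughout, as in [2], $F:\mathbb R^n\to\mathbb R^n$ is $C^2$.** The mixed complementarity problem (MCP) asks for a point $x$ with $\operatorname{mid}(x-l,x-u,F(x))=0$, where mid denotes the componentwise median. All norms are Euclidean.

### 2.1 MCP Reformulations

**Definition 2.1** *A real-valued function $\psi(l,u,x,f)$ of scalar arguments with $l<u$ is a* positively oriented MCP function *if it always has the same sign ($+$, $0$ or $-$) as $\operatorname{mid}(x-l,x-u,f)$. It is* two-sided median-bounded *if, in addition, there are constants $0<m\le M$ such that*

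$$m\,|\operatorname{mid}(x-l,x-u,f)|\le|\psi(l,u,x,f)|\le M\,|\operatorname{mid}(x-l,x-u,f)|. \tag{1}$$

Given such a $\psi$, put $H_i(x):=\psi(l_i,u_i,x_i,F_i(x))$. The zeros of $H$ are the solutions of the MCP.

Let $p(x):=\operatorname{mid}(l,u,x-F(x))$, which is the projection of $x-F(x)$ onto $\mathbb B$. Since the reflection $t\mapsto x_i-t$ preserves medians,

$$\operatorname{mid}(x-l,x-u,F(x))=x-p(x),\qquad p(x)\in\mathbb B. \tag{2}$$

### 2.2 Smoothing Functions

The next definition combines Definition 2.12 and Assumption 2.13 of [2].

**Definition 2.2** *A* uniform smoother *for $\psi$ is a family $\{\psi_\mu\}_{\mu\ge0}$ with $\psi_0=\psi$ such that*

1. *for fixed $l,u$, the function $\psi_\mu(l,u,x,f)$ is continuous in $(x,f,\mu)$, and is $C^2$ in $(x,f)$ when $\mu>0$;*
2. *$|\psi_\mu-\psi|\le\xi(\mu)$ everywhere, where $\xi:\mathbb R_+\to\mathbb R_+$ satisfies $\xi(\mu)\to0$ as $\mu\downarrow0$.*

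Put $(H_\mu)_i(x):=\psi_\mu(l_i,u_i,x_i,F_i(x))$. Then $H$ is continuous, $H_\mu$ is $C^2$ for $\mu>0$, and

$$\|H_\mu(x)-H(x)\|\le\sqrt n\,\xi(\mu)\quad\text{for all }x. \tag{3}$$

### 2.3 Homotopy Methods

For a $C^2$ map $G:\mathbb R^n\to\mathbb R^n$ and a point $a\in\mathbb R^n$, define

$$\rho_a(\lambda,x):=\lambda G(x)+(1-\lambda)(x-a).$$

Let $\gamma_a$ be the connected component of $(0,a)$ in the zero set of $\rho_a$ in $[0,1)\times\mathbb R^n$.

**Definition 2.3** *The map $G$ has the* curve property *on a nonempty bounded open set $D$ if the following hold for almost all $a\in D$:*

1. *$\gamma_a$ is a half-open $C^2$ arc in $[0,1)\times D$ starting at $(0,a)$, and $\nabla\rho_a$ has rank $n$ along it;*
2. *$\gamma_a$ accumulates at a point $(1,\bar x)$ with $\bar x\in\overline D$ and $G(\bar x)=0$;*
3. *if $\nabla G(\bar x)$ is nonsingular at such a point, then $\gamma_a$ has finite length.*

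In particular, $G$ then has a zero in $\overline D$. When $D$ is a ball about the origin, the curve property contains all the conclusions of Watson's theorem as stated in [2, Theorem 2.11].

Besides the implicit function theorem, we use two classical facts.

- **Sard's theorem** [12]. For a $C^2$ map from an open subset of $\mathbb R^{n+1}$ to $\mathbb R^n$, almost every point of $\mathbb R^n$ is a regular value.
- **Classification of curves** [8]. A connected one-dimensional manifold with exactly one boundary point is homeomorphic to $[0,\infty)$.

**Proposition 2.4** *Let $G$ be $C^2$ and let $D$ be nonempty, bounded and open. If*

$$x+tG(x)\notin D\quad\text{for all }x\in\partial D\text{ and }t\ge0, \tag{4}$$

*then $G$ has the curve property on $D$.*

**Proof** For $\lambda<1$, set $\Phi(\lambda,x):=x+\frac{\lambda}{1-\lambda}G(x)$, so that $\rho_a=(1-\lambda)(\Phi-a)$. By Sard's theorem, almost every $a\in D$ is a regular value of $\Phi$. Fix such an $a$. Then $\Phi^{-1}(a)$ is a one-dimensional $C^2$ manifold, on which $\nabla\rho_a=(1-\lambda)\nabla\Phi$ has rank $n$.

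Since $\Phi(0,x)=x$, this manifold meets the hyperplane $\lambda=0$ only at $(0,a)$, and does so transversally. Thus $\gamma_a$ has exactly one boundary point, and there is a homeomorphism $s\mapsto(\lambda(s),x(s))$ from $[0,\infty)$ onto $\gamma_a$. By (4), $x(s)$ never lies on $\partial D$, so it stays in $D$. This proves item 1.

For each $\tau<1$, the set $\gamma_a\cap\{\lambda\le\tau\}$ is closed and bounded, so it corresponds to a compact set of parameters $s$. Hence $\lambda(s)\to1$ as $s\to\infty$. The bounded path $x(s)$ has an accumulation point $\bar x$ as $s\to\infty$, and $G(\bar x)=\rho_a(1,\bar x)=0$ by continuity. This proves item 2.

Finally, suppose $\nabla G(\bar x)$ is nonsingular. By the implicit function theorem, the zeros of $\rho_a$ in a small neighborhood of $(1,\bar x)$ form a $C^1$ graph of finite length over an interval $|\lambda-1|<\delta<1$. The part $A$ of this graph with $\lambda<1$ is connected and meets $\gamma_a$. It therefore lies in $\gamma_a$ and corresponds to an interval of parameters. That interval is unbounded, because $\sup_A\lambda=1$. So $\gamma_a$ is the union of $A$ and a compact subarc, and has finite length. □

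## 3 Algorithmic Framework

Let $\theta:=\frac12\|H\|^2$. Figure 1 records the features of the algorithm of [2] that matter for convergence.

**Figure 1: The Newton–Homotopy Algorithm**

> **Step 1** Choose $x^0$, constants $\alpha,\sigma,\beta\in(0,1)$ and $\epsilon>0$, and a positive integer $J$. Set $k=0$.
>
> **Step 2** Take damped Newton steps from $x^k$. Accept a step only if it multiplies $\theta$ by at most $1-2\sigma\alpha^j$ for some integer $0\le j\le J$. End when $\theta<\epsilon$ or no step is accepted, and call the last point $\tilde x^k$.
>
> **Step 3** Stop if $\theta(\tilde x^k)<\epsilon$.
>
> **Step 4** Choose $\mu>0$ with $\sqrt n\,\xi(\mu)\le\frac\beta2\|H(x^k)\|$. Track a zero curve for $G=H_\mu$ to a point $x^{k+1}$ with $\|H_\mu(x^{k+1})\|\le\frac\beta2\|H(\tilde x^k)\|$. Stop if the tracking fails. Otherwise increase $k$ by one and go to Step 2.

For completeness, we first give Billups' reduction of the analysis to Step 4 [2, Theorem 3.1], with essentially the original argument.

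**Proposition 3.1** *For any box and any uniform smoother, the algorithm either stops in Step 3 or fails in Step 4, after finitely many iterations.*

**Proof** Every accepted Newton step multiplies $\theta$ by at most $1-2\sigma\alpha^J<1$. So Step 2 is finite and $\|H(\tilde x^k)\|\le\|H(x^k)\|$. By (3), a successful Step 4 gives $\|H(x^{k+1})\|\le\beta\|H(x^k)\|$. Hence $\theta(\tilde x^k)\le\beta^{2k}\theta(x^0)$, which is eventually less than $\epsilon$. □

The substance of the theory is that the curve in Step 4 leads to a zero. This is the main theorem.

**Theorem 3.2** *Let $\psi$ be a positively oriented MCP function satisfying (1), with a uniform smoother. Suppose $\mathbb B$ is bounded, let $\mu>0$, and put*

$$R:=\max_{p\in\mathbb B}\|p\|,\qquad r_\mu:=\frac{MR+\sqrt n\,\xi(\mu)}{m}.$$

*Then, for every $r\ge r_\mu$, we have $x^\top H_\mu(x)\ge0$ whenever $\|x\|=r$, and $H_\mu$ has the curve property on the ball $\{\|x\|<r\}$.*

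**Proof** Fix $x$ and let $p=p(x)$. By (1), (2) and positive orientation, $H_i(x)=w_i(x_i-p_i)$ for some $w_i\in[m,M]$. Thus $H_\mu(x)=W(x-p)+e$, where $W=\operatorname{diag}(w_i)$ and, by (3), $\|e\|\le\sqrt n\,\xi(\mu)$. The Cauchy–Schwarz inequality gives

$$x^\top H_\mu(x)=x^\top Wx-x^\top(Wp-e)\ \ge\ m\|x\|\,(\|x\|-r_\mu).$$

The right side is nonnegative when $\|x\|=r\ge r_\mu$. For such $x$ and all $t\ge0$, it follows that $\|x+tH_\mu(x)\|\ge r$. This is (4), so Proposition 2.4 applies. □

Since $r$ may be arbitrarily large, the theorem covers almost every $a\in\mathbb R^n$. The tolerance in Step 4 is positive, so it is met on a compact subarc of $\gamma_a$, whether or not $\nabla H_\mu(\bar x)$ is singular. Thus, *under the hypotheses of Theorem 3.2, if each starting point $a$ avoids a null set and each curve is tracked reliably, the algorithm stops at a point with $\theta<\epsilon$.*

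## 4 Particular MCP Functions

Nothing in this section is needed for the proof of Theorem 3.2. Its purpose is to show that the lower bound in (1) holds in the intended application and cannot simply be deleted.

### 4.1 The Fischer–Burmeister Function

The implementation in [2] uses

$$\psi(l,u,x,f):=\phi\bigl(x-l,-\phi(u-x,-f)\bigr),\qquad \phi(a,b):=a+b-\sqrt{a^2+b^2}. \tag{5}$$

**Proposition 4.1** *For finite $l<u$, the function (5) is positively oriented and satisfies (1) with $m=(2-\sqrt2)^2$ and $M=(2+\sqrt2)^2$.*

**Proof** Let $c_\pm:=2\pm\sqrt2$ and $I:=[c_-,c_+]$. The function $\phi(a,b)$ has the sign of $\min(a,b)$, and Tseng's inequality [13, Lemma 3.1] states that

$$c_-|\min(a,b)|\le|\phi(a,b)|\le c_+|\min(a,b)|.$$

Hence, for some $w_1,w_2\in I$,

$$\psi(l,u,x,f)=w_1\min\bigl(x-l,\ w_2\max(x-u,f)\bigr).$$

Multiplying two numbers by factors in $I$ multiplies their minimum by a factor in $I$. Indeed, the bounding functions $t\mapsto\min(c_-t,c_+t)$ and $t\mapsto\max(c_-t,c_+t)$ are increasing, so they commute with taking minima. Since $1\in I$, we obtain

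$$\psi(l,u,x,f)=w_1w_3\min\bigl(x-l,\max(x-u,f)\bigr)$$

for some $w_3\in I$. This last minimum is $\operatorname{mid}(x-l,x-u,f)$. □

### 4.2 A Function Without the Lower Bound

The following example meets all the printed hypotheses of [2, Theorem 3.3].

**Example 4.2** Let $g(t):=t/(1+t^2)$ and $\psi:=g(\operatorname{mid}(x-l,x-u,f))$. This function is positively oriented and satisfies the upper bound in (1) with $M=1$.

Take a $C^\infty$ probability density $\eta$ supported in $[-1,1]^2$, and define

$$\psi_\mu(l,u,x,f):=\iint\psi(l,u,x-\mu s,f-\mu t)\,\eta(s,t)\,ds\,dt-\mu.$$

Since $|g'|\le1$, the function $\psi$ is $1$-Lipschitz in $(x,f)$ for the maximum norm. So $\psi-2\mu\le\psi_\mu\le\psi$, and $\psi_\mu$ is a uniform smoother with $\xi(\mu)=2\mu$.

Now let $\mathbb B=[-1,1]\times[3,5]$ and $F(x)=(x_1,x_2-4)$. Then $H(x)=(g(x_1),g(x_2-4))$. For $x\ge0$ we have

$$x^\top H_\mu(x)\le x_1g(x_1)+x_2g(x_2-4).$$

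If $0<r\le3$, the right side is negative at $x=(0,r)$. If $r>3$, it is less than $1-\frac32$ at $x=(\sqrt{r^2-9},3)$. Hence, for every $\mu>0$, the condition $x^\top H_\mu(x)\ge0$ fails somewhere on every sphere about the origin. Moreover, $\psi_\mu\le\frac12-\mu$, so $H_\mu$ has no zero at all when $\mu>\frac12$.

### 4.3 Small Smoothing Parameters

The example shows that, under the printed hypotheses, one must give up both the condition on a sphere and the freedom to choose any $\mu>0$. The conclusions about the curve survive for small $\mu$, even with no median bound. The proof uses the face condition of the Poincaré–Miranda theorem [10].

**Theorem 4.3** *Let $\psi$ be a positively oriented MCP function with a uniform smoother. Suppose $\mathbb B$ is bounded, and let $D=\prod_i(l_i',u_i')$ be a bounded open box containing $\mathbb B$. Then there is a $\mu_0>0$ such that $H_\mu$ has the curve property on $D$ for all $\mu\in(0,\mu_0]$.*

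**Proof** By (2) and positive orientation, $H_i>0$ on the face $x_i=u_i'$ of $\overline D$, and $H_i<0$ on the face $x_i=l_i'$. The faces are compact and $H$ is continuous. By (3), $(H_\mu)_i$ therefore has the same signs on these faces, for all $i$ and all sufficiently small $\mu$. If $x$ lies on either face and $t\ge0$, the $i$th coordinate of $x+tH_\mu(x)$ is then outside $(l_i',u_i')$. So (4) holds, and Proposition 2.4 applies. □

Step 4 allows $\mu$ to be arbitrarily small. The convergence statement at the end of Section 3 therefore also holds under the hypotheses of Theorem 4.3, provided Step 4 takes $\mu\le\mu_0$ and $a\in D$.

## 5 Conclusions

On a bounded box, and under the two-sided bound that its original proof requires, Billups' theorem follows from one inequality for a scaled projection residual, together with the standard curve argument. This yields an explicit radius for every $\mu>0$ and covers the Fischer–Burmeister reformulation. With only the upper bound the theorem is false, although the curve still leads to a zero for almost every start in a bounded open box containing $\mathbb B$ when $\mu$ is small. As in [2], these results concern the exact zero curve, and the reliability of numerical tracking is a separate question.
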